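\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
\Large\textbf{Optimal sampling schedules for home-range and core-area\\ estimation from reflected Brownian motion with drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of the domain $S\subset\R^d$ of a reflected Brownian motion with unknown drift, and of the level sets of its stationary density, from $n$ positions recorded at times of the observer's choice. In ecology this is the problem of estimating the home range and the core area of an animal with a collar of limited battery. We find the minimax Hausdorff rates, logarithms included, over all estimators and all sampling schedules. No schedule fixed in advance improves on the rates of an independent sample. A schedule that reacts to the recorded positions does, although it cannot influence the movement. For the home range the rate passes from $(\log n/n)^{2/(d+1)}$ to $(\log n/n)^{2/(d-1)}$, so in the plane the error is cubed. For a core area of a density of smoothness $\beta\ge2$, defined by its level or by its content, it passes from $(\log n/n)^{\beta/(2\beta+d)}$ to $(\log n/n)^{\beta/(2\beta+d-1)}$. The lower bounds rest on an information inequality for one observation that holds for every time lag.
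\end{abstract}

\section{Introduction}

Suppose that a reflected Brownian motion with drift (RBMD) moves in an unknown compact set $S\subset\R^d$, $d\ge2$, and that we may record its position only $n$ times. We ask when these records, called \emph{fixes}, should be taken, and what accuracy they can then deliver. We answer for three targets: the set $S$, a level set of the stationary density, and the level set with a prescribed probability.

The question comes from animal tracking. Cholaquidis, Fraiman, Lugosi and Pateiro-L\'opez (2016) model the home range as the domain of a reflected Brownian motion. Cholaquidis, Fraiman, Mordecki and Papalardo (2021), whose model we adopt, add a drift and identify core areas with level sets of the stationary density. They estimate these from equally spaced fixes, using geometric ergodicity to argue as for independent data. What limits a tracking study, however, is the battery. For this reason Cholaquidis, Fraiman and Hern\'andez (2021) switch the device on and off periodically, and they leave the best choice of the periods open. In ecology, the classical benchmark is a sample of fixes spaced widely enough to be independent (Swihart and Slade, 1985).

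For $n$ independent points and a smooth boundary, the $r$-convex hull estimates $S$ at the rate $(\log n/n)^{2/(d+1)}$ (Rodr\'iguez-Casal, 2007). Kernel estimators recover regular level sets at the rate $(\log n/n)^{\beta/(2\beta+d)}$; see Walther (1997) and Tsybakov (1997) for this theory. It is natural to regard these rates as the most that $n$ dependent observations could give.

Our main contribution is to show that this is true for every schedule fixed in advance, that it is false for sequential schedules, and to determine the gain exactly. The minimax Hausdorff rates are the following.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & best fixed schedule & best sequential schedule\\ \hline
home range & $(\log n/n)^{2/(d+1)}$ & $(\log n/n)^{2/(d-1)}$\\
core area & $(\log n/n)^{\beta/(2\beta+d)}$ & $(\log n/n)^{\beta/(2\beta+d-1)}$
\end{tabular}
\end{center}
The drift is unknown and need not be a gradient. The sequential schedules end by time $n$, so they need no longer a study than fixes taken at unit intervals. The sequential rate for the home range is the minimax rate for a manifold of dimension $d-1$ (Kim and Zhou, 2015). Choosing when to look is therefore as good as drawing all the points on the unknown boundary itself.

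The exponents in the last column are known from active learning, where one may query any \emph{location} (Korostelev, 1999; Castro and Nowak, 2008). Neither half of that theory applies here. We must wait for the process to reach a location, and pay to learn that it has. On the other hand, a fix reflects the whole path since the previous one, and so it might be worth more than a query. As a by-product we prove that it is not (Proposition \ref{info}).

Adaptive timing of observations of a diffusion was proposed by Javeed and Hooker (2020), who maximize the Fisher information in a parametric model by dynamic programming. Adaptive sampling rules for location devices appear in engineering (Lin et al., 2009; Sommer et al., 2016). We know of no earlier rates for set estimation under such schedules, and of no lower bound valid for all schedules. Our constructions borrow the walk on spheres (Muller, 1956), inverse probability weighting (Horvitz and Thompson, 1952), multilevel sampling (Giles, 2008) and the median of repeated estimates. The variance bound for occupation times is in the spirit of Dalalyan and Reiss (2007).

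\subsection{Roadmap}
Section \ref{setup} defines the model and the schedules. Proposition \ref{run} shows how to watch the process near a given set at low cost, and Proposition \ref{info} bounds the information in one fix. Section \ref{est} treats the home range (Theorem \ref{thome}), level sets (Theorem \ref{tlevel}) and level sets with a fixed content (Theorem \ref{tcontent}). Section \ref{ex} spells out the planar case. Appendix A proves the upper bounds, Appendix B the two propositions, and Appendix C the lower bounds.

\section{Reflected Brownian motion with drift}\label{setup}

\subsection{Notation}
We write $\B(x,u)$ for the closed ball, $d(x,A)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance and $|A|$ for the Lebesgue measure. The $r$-convex hull $C_r(A)$ is the complement of the union of all open balls of radius $r$ that miss $A$. The centred Gaussian density on $\R^d$ with covariance $vI$ is $\phi_v$, and $\KL(p,p')=\int p\log(p/p')$.

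The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters of the classes defined below and, in the lower bounds, on a reference density. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$. Statements involving $n$ hold for $n$ large, uniformly over the class.

\subsection{The model}
Fix $0<r<1<R$ and $L>0$. Let $D\subset\B(0,R)$ be a connected open set with $C^2$ boundary such that a ball of radius $r$ rolls freely inside and outside $S=\overline D$. Let $\mu$ be a Lipschitz vector field with $\|\mu\|_\infty\le L$. The RBMD is the unique strong solution (Saisho, 1987) of
\[
X_t=X_0+B_t+\int_0^t\mu(X_s)\,ds+\int_0^t\nn(X_s)\,d\xi_s,\qquad X_t\in S,
\]
where $\nn$ is the inner unit normal and $\xi$ is the local time on $\partial D$. We denote by $\cP$ the class of all these models, with arbitrary initial law. The \emph{depth} of $x\in S$ is $\delta(x)=d(x,\partial D)$. It has bounded second derivatives on $\{\delta\le r/2\}$, and $|\{\delta\le u\}|\le Cu$.

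\subsection{Ergodic properties}
Let $P_t$ be the semigroup, $p_t(x,y)$ the transition density, and $\pi(dx)=g(x)dx$ the stationary law. We use the Aronson--Nash estimates: there is $\alpha>0$ such that, for $0<t\le2$ and $x,y,z\in S$,
\begin{gather}
c\,\phi_{ct}(y-x)\le p_t(x,y)\le C\phi_{Ct}(y-x),\label{gauss}\\
|p_t(x,y)-p_t(x,z)|\le Ct^{-d/2}\big(\|y-z\|/\sqrt t\big)^\alpha.\label{holder}
\end{gather}
See Gyrya and Saloff-Coste (2011) for $\mu=0$. For a bounded drift, see Lierl and Saloff-Coste (2020, Sections 4 and 5), applied to the form $\frac12\int\langle\nabla u,\nabla v\rangle-\int\langle\mu,\nabla u\rangle v$ on $H^1(D)$ and to its adjoint. The constants are uniform over $\cP$, since the domains are bounded, connected and uniformly Lipschitz. The strong Markov property and Doeblin's argument then give
\begin{gather}
\Prob_x\Big(\sup_{s\le t}\|X_s-x\|\ge u\Big)\le Ce^{-cu^2/t}\qquad(t,u>0),\label{exit}\\
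c\le p_t(x,y)\le C,\quad c\le g\le C,\quad |p_t(x,y)-g(y)|\le Ce^{-ct}\qquad(t\ge1).\label{mix}
\end{gather}

\subsection{Sampling schedules}
\begin{definition}
Let $U$ be a random element independent of $X$. A \emph{sequential schedule} is a sequence of times $0\le t_1<\dots<t_n$ in which $t_i$ is a measurable function of $U$ and $X_{t_1},\dots,X_{t_{i-1}}$. The schedule is \emph{fixed} if the times depend on $U$ only. An estimator is a measurable function of $U$ and the fixes $X_{t_1},\dots,X_{t_n}$.
\end{definition}

We call $t_{i+1}-t_i$ a \emph{gap}. Several sampling rules may operate at once, since the union of their times is again a sequential schedule. Our basic rule is the following.

\begin{definition}
Let $A\subset S$ be compact and nonempty, $0<h\le1$ and $T\ge1$. Put
\[
\Delta(x)=h^2\big(1+d(x,A)/h\big)^{3/2}.
\]
An \emph{$(A,h,T)$-run} waits one unit of time, resets the clock, and takes a fix at $s_0=0$. After a fix at position $x$, the next gap is exponential with mean $\Delta(x)$. The run stops at time $T$. If $s_0<s_1<\cdots$ are its times, we set
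\[
\hat\pi(f)=\frac1T\sum_{i\ge1:\ s_i\le T}\Delta(X_{s_{i-1}})f(X_{s_i}).
\]
\end{definition}

The exponent $3/2$ is below $2$ so that few visits to $A$ are missed. It is above $1$ so that few fixes are spent far from $A$ when $A$ is a hypersurface.

\begin{proposition}\label{run}
Conditionally on the past, an $(A,h,T)$-run satisfies the following.
\begin{itemize}
\item[(i)] Its expected number of fixes is at most $CT\int_D\Delta(x)^{-1}dx$.
\item[(ii)] If $|f|\le h^{-d}$ and $f=0$ outside $\B(z,2h)$ for some $z\in A$, then
\[
\E\big(\hat\pi(f)-\pi(f)\big)^2\le Ch^{2-d}\log(e/h)/T.
\]
The logarithm can be omitted if $\int_Df(x)dx=0$.
\end{itemize}
\end{proposition}

\subsection{The information in one fix}
Let $\omega_t$ be the probability measure on $(0,t)$ that puts mass $1/2$ at $t/2$ and spreads the rest with density proportional to $(s(t-s))^{-1/2}$. For a large constant $\kappa$, define the probability density
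\[
\nu_t(z)=\int\phi_{\kappa s}(z)\,\omega_{t\wedge2}(ds),\qquad z\in\R^d.
\]
Given two models, write $I_t(x)=\KL(p_t(x,\cdot),p_t'(x,\cdot))$.

\begin{proposition}\label{info}
(a) Let $D$ be the unit ball. Let $g,g'$ be smooth probability densities on $D$, constant near $\partial D$, whose logarithms have $C^2$ norm at most $C$. Take the drifts $\frac12\nabla\log g$ and $\frac12\nabla\log g'$. Then for all $x\in S$ and all $t>0$,
\[
I_t(x)\le C\int_D\big(g(z)-g'(z)\big)^2\nu_t(z-x)\,dz.
\]
(b) Let $D\subset D'$ be domains of the class, with zero drift, let $W=D'\setminus D$ and $0<\eps\le1$. Let $\Psi\colon D'\to\overline D$ be $2$-Lipschitz and equal to the identity on $D$. Assume that $\|\Psi z-z\|\le2\eps$ and $\|\Psi z-\Psi z'\|\ge\|z-z'\|/2$ for $z,z'\in W$. Then for $x\in\overline D$,
\[
I_t(x)\le C\int_{\Psi(W)}\nu_t(z-x)\,dz\quad(t\ge\eps^2),\qquad
I_t(x)\le Ce^{-c\,d(x,W)^2/t}\quad(t\le2).
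\]
\end{proposition}

By (a), whatever the gap, a fix is worth at most a constant number of noisy evaluations of $g$ at a random point.

\section{Estimation of the home range and the core area}\label{est}

Given a class $\mathcal Q$ of models and a target set $F$, define
\[
\mathcal R_n^{\rm seq}(F,\mathcal Q)=\inf\ \sup_{\mathcal Q}\ \E\,d_H(\hat F,F),
\]
where the infimum is over all sequential schedules with $n$ fixes and all estimators $\hat F$. Define $\mathcal R_n^{\rm fix}$ in the same way with fixed schedules. The duration of the study is not restricted.

\begin{theorem}\label{thome}
For every $d\ge2$,
\[
\mathcal R_n^{\rm fix}(S,\cP)\asymp\Big(\frac{\log n}{n}\Big)^{\frac2{d+1}},\qquad
\mathcal R_n^{\rm seq}(S,\cP)\asymp\Big(\frac{\log n}{n}\Big)^{\frac2{d-1}}.
\]
Both rates are attained by the $r$-convex hull of the fixes, with schedules that end by time $n$. The lower bounds hold even if $S$ is known to be convex and $\mu=0$.
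\end{theorem}

\begin{remark}\label{rmeasure}
The sequential rate, with the same logarithm, is also minimax for the distance in measure $|\hat S\triangle S|$. So the logarithm is not just the price of a supremum. It arises because one fix can typically reduce the depth by only a constant factor.
\end{remark}

\subsection{A schedule for the home range}\label{algo}
Call a closed set $\hat S$ \emph{$\eps$-accurate} if $\{x\in S:\delta(x)\ge\eps\}\subset\hat S\subset S$. For $\eps\le r/2$ this implies $d_H(\hat S,S)\le\eps$, $d_H(\partial\hat S,\partial S)\le\eps$ and $|S\setminus\hat S|\le C\eps$. The next lemma is a form of the usual argument for $r$-convex hulls (Walther, 1997; Rodr\'iguez-Casal, 2007).

\begin{lemma}\label{geom}
Let $\mathcal X\subset S$ be finite and $v+2u^2/r\le r/2$. Suppose that $d(y,\mathcal X)<r$ for all $y\in S$, and that every $z\in\partial D$ is within distance $u$ of a point of $\mathcal X$ of depth at most $v$. Then $C_r(\mathcal X)$ is $(v+2u^2/r)$-accurate.
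\end{lemma}

So it suffices to find one fix of depth of order $\eps$ in each boundary patch of width of order $\sqrt\eps$. We do this while halving $\eps$ repeatedly. The constants $\sigma,M,c_1$ and $C_0,\dots,C_3$ are chosen in Appendix A.

\medskip\noindent\emph{Pilot.} Take fixes at times $1,\dots,\lfloor n/2\rfloor$. Put $\eps_0=C_0(\log n/n)^{2/(d+1)}$, $\eps_k=2^{-k}\eps_0$ and $\eps_*=(\log n/n)^{2/(d-1)}$.

\medskip\noindent\emph{Stages.} There is one stage for each $\eps=\eps_k>\eps_*$. At its start, let $\hat S$ be the $r$-convex hull of all previous fixes, and set
\[
\ell(x)=d(x,\hat S^c)+\eps,\qquad\rho=c_1\sqrt\eps.
\]
Choose a maximal $\rho$-separated subset of $\partial\hat S$. Its points are the \emph{sites}, and all are initially active. Perform rounds until no site is active, but no more than $\log^2n$ rounds.

\medskip\noindent\emph{Rounds.} Let $A$ be the set of active sites, $m=\#A$ and $\vartheta=1/(3(d-1))$. Make an $(A,\rho,T)$-run with $T=C_1\rho^{2-d}\log n$. Cut it off once it has used $C_2T\rho^{-1}(m\rho^{d-1})^\vartheta$ fixes. For each $z\in A$, the first fix of the run in $\B(z,\rho)$ launches a descent, which proceeds in parallel with the run. The round ends one time unit after $T$. Sites whose descent succeeded then cease to be active.

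\medskip\noindent\emph{Descents.} Let $x_0$ be the launching fix and $J=\lceil C_3\log n\rceil$. Given $x_i$, put $\ell_i=\ell(x_i)$ and take $x_{i+1}$ after a gap $\sigma^2\ell_i^2$, up to $x_{2J}$. Abandon the descent as soon as $\sqrt{\ell_0}+\dots+\sqrt{\ell_i}>M\sqrt\rho$. The descent \emph{succeeds} if it is not abandoned, all its fixes lie in $\B(x_0,M^3\rho)$, and $\ell_i\le M^2\eps$ for at least $J/2$ indices $i<2J$.

\medskip
The procedure is stopped if it reaches $n$ fixes or time $n$. The depth of a fix cannot be observed, but success can, and it serves as a certificate.

\begin{lemma}\label{descent}
Suppose that $\hat S$ is $\eps$-accurate. Given the past at its launch, a descent succeeds with probability at least $1/2$. The probability that it succeeds and has no fix of depth at most $\eps/4$ is at most $n^{-10}$.
\end{lemma}

\subsection{Level set estimation}
Let $G_g(\lambda)=\{g>\lambda\}$. Fix $\beta\ge2$ and $0<\eta<1$. The class $\cP_\beta(\lambda)$ consists of the models in $\cP$ that satisfy:
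\begin{itemize}
\item[\textbf{H1.}] $g$ has $\beta$-H\"older norm at most $L$. For integer $\beta$, the derivatives of order $\beta-1$ are Lipschitz.
\item[\textbf{H2.}] $\max g\ge\lambda+\eta$, and $g\le\lambda-\eta$ on $\{\delta\le\eta\}$.
\item[\textbf{H3.}] $\|\nabla g\|\ge\eta$ on $\{|g-\lambda|<\eta\}$.
\end{itemize}
Thus the core area is interior and its contour is regular. To exclude degenerate classes, we assume that there is a smooth positive density $g_*$ on the unit ball, radially nonincreasing and constant near the unit sphere, such that the model with drift $\frac12\nabla\log g_*$ belongs to the class defined with $(L/2,2\eta)$ in place of $(L,\eta)$.

\begin{theorem}\label{tlevel}
Let $G=\overline{G_g(\lambda)}$. For every $d\ge2$ and $\beta\ge2$,
\[
\mathcal R_n^{\rm fix}(G,\cP_\beta(\lambda))\asymp\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}},\qquad
\mathcal R_n^{\rm seq}(G,\cP_\beta(\lambda))\asymp\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d-1}}.
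\]
Both rates are attained by schedules that end by time $n$.
\end{theorem}

Here a pilot places the contour in a thin tube, and runs aimed at the tube estimate $g$ inside it. We use one run for each dyadic scale of the kernel, which avoids losing a logarithm in the plane.

\subsection{Estimation of level sets with a fixed content}
A core area is usually specified by the fraction of time spent in it. For $\tau\in(0,1)$, let $l_\tau=\inf\{\lambda>0:\pi(G_g(\lambda))\le1-\tau\}$, which is unknown. Let $\cP_{\beta,\tau}$ be the class of models in $\cP$ that satisfy H1--H3 at their own level $\lambda=l_\tau$. We make the same nondegeneracy assumption.

\begin{theorem}\label{tcontent}
The conclusions of Theorem \ref{tlevel} hold for $G=\overline{G_g(l_\tau)}$ over $\cP_{\beta,\tau}$.
\end{theorem}

\section{Examples}\label{ex}

Take $d=2$, the case of a land animal. To estimate the home range within $\eps$, the best fixed schedule needs of the order of $\eps^{-3/2}\log(1/\eps)$ fixes. No pattern of bursts or of on and off periods lowers this order. The best sequential schedule needs of the order of $\eps^{-1/2}\log(1/\eps)$: about $\eps^{-1/2}$ boundary points determine the contour, and each costs about $\log(1/\eps)$ fixes.

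For a core area with $\beta=2$, the corresponding orders are $\eps^{-3}\log(1/\eps)$ and $\eps^{-5/2}\log(1/\eps)$.

These are asymptotic statements about the RBMD model. They assume exact positions, arbitrarily short gaps and known class parameters. We have not optimized the constants or tested the schedules on data.

\section{Appendix A}

This appendix proves the lemmas and the upper bounds of Section \ref{est}.

\medskip\noindent\textit{Proof of Lemma \ref{geom}.}
The outside rolling condition gives $C_r(\mathcal X)\subset S$. Consider an open ball of radius $r$ and centre $y$ that misses $\mathcal X$ and meets $S$. Then $y\notin S$, so $y=z-s\nn(z)$ with $z\in\partial D$ and $s=d(y,S)<r$.

Choose $x\in\mathcal X$ with $\|x-z\|\le u$ and $\delta(x)\le v$. Since $\B(z+r\nn(z),r)\subset S$, we have $\|x-z-r\nn(z)\|\ge r-v$. Squaring gives $\langle x-z,\nn(z)\rangle\le v+u^2/(2r)$. Hence
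\[
r^2\le\|x-y\|^2\le u^2+2s\big(v+u^2/(2r)\big)+s^2\le(s+v)^2+2u^2,
\]
and $s\ge r-v-2u^2/r$. Every point of $S$ in the ball has depth less than $r-s\le v+2u^2/r$. \qed

\medskip\noindent\textit{Proof of Lemma \ref{descent}.}
Accuracy gives $\max(\delta,\eps)\le\ell\le\delta+\eps$ on $S$. Also $\ell_0\le\rho+\eps\le2\rho$. Let $Z$ be standard normal. Since $\E|1+\sigma Z|^{1/2}=1-\sigma^2/8+o(\sigma^2)$, we can fix $\sigma\le1$ with $\gamma_0=\E|1+\sigma Z|^{1/2}<1$. Put $\gamma=(1+\gamma_0)/2$.

Start the process at $x$ with $\ell(x)\le r/4$. Until the depth reaches $r/2$, It\^o's formula gives
\[
\delta(X_t)=\delta(x)+\tilde B_t+\int_0^tb_s\,ds+\xi_t,
\]
with $\tilde B$ a real Brownian motion and $|b_s|\le C$. By Skorokhod's formula, up to that time,
\[
\delta(X_t)\le\max\Big\{\ell(x)+\tilde B_t,\ \max_{s\le t}(\tilde B_t-\tilde B_s)\Big\}+Ct.
\]
The maximum has the law of $|\ell(x)+\sqrt tZ|$. By \eqref{exit}, the depth reaches $r/2$ before $t$ with probability at most $C\sqrt t$. For $t=\sigma^2\ell(x)^2$ we obtain
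\[
\E_x\sqrt{\ell(X_t)}\le\gamma_0\sqrt{\ell(x)}+C\ell(x)+\sqrt\eps.
\]

Let $u_i=\E[\sqrt{\ell_i};\ x_i\text{ is taken}]$. If $x_{i+1}$ is taken, then $\ell_i\le M^2\rho$, which tends to zero. So $u_{i+1}\le\gamma u_i+\sqrt\eps$, and $u_i\le\gamma^i\sqrt{2\rho}+\sqrt\eps/(1-\gamma)$. As $n^{-2}\le\eps\le n^{-c}$, for $C_3$ large we get
\[
\sum_{i\le2J}u_i\le\frac{2\sqrt\rho}{1-\gamma},\qquad u_i\le\frac{2\sqrt\eps}{1-\gamma}\quad(i\ge J).
\]
Take $M\ge20/(1-\gamma)$. By Markov's inequality, the descent is abandoned with probability at most $1/10$. For each $i\ge J$, the probability that $x_i$ is taken and $\ell_i>M^2\eps$ is at most $1/10$. So this happens for more than half of the indices $J\le i<2J$ with probability at most $1/5$.

The duration is at most $(\sum\sqrt{\ell_i})^4\le M^4\rho^2$, the sum being over the gaps used. By \eqref{exit}, the descent leaves $\B(x_0,M^3\rho)$ with probability at most $Ce^{-cM^2}$, which is below $1/10$ for $M$ large. This proves the first claim. Note that $M$ does not depend on $c_1$ or $C_3$.

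If $\ell_i\le M^2\eps$, the next gap is of order $\eps^2$, and $\{\delta\le\eps/4\}$ contains a ball of radius $\eps/8$ within distance $C\eps$ of $x_i$. By \eqref{gauss}, $\delta(x_{i+1})\le\eps/4$ with conditional probability at least $c$. The probability that the first $\lceil J/2\rceil$ such attempts take place and all fail is at most $(1-c)^{J/2}\le n^{-10}$, for $C_3$ large. \qed

\medskip\noindent\textit{Proof of the upper bounds in Theorem \ref{thome}.}

\emph{The pilot.} By \eqref{mix}, the pilot misses a set $E\subset D$ with probability at most $e^{-cn|E|}$. Take $v=2u^2/r=\eps_0/2$. For $z\in\partial D$, the set $\B(z,u/2)\cap\{\delta\le v\}$ has volume at least $c\eps_0^{(d+1)/2}$. Apply a union bound to these sets, with $z$ in a $u/2$-net of $\partial D$, and to the balls of radius $r/4$ centred on an $r/2$-net of $S$. For $C_0$ large, Lemma \ref{geom} then applies with probability at least $1-n^{-10}$, and the hull is $\eps_0$-accurate. This proves the bound for fixed schedules.

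\emph{The cost of a run.} For any $A$ and $h$,
\begin{equation}\label{layer}
\int_D\frac{dx}{\Delta(x)}\le\frac3{2\sqrt h}\int_h^\infty\big|\{x\in D:d(x,A)\le s\}\big|\,s^{-5/2}ds.
\end{equation}
Consider a stage that starts with an $\eps$-accurate hull. Its sites have depth at most $\eps\le\rho$, so there are at most $C\rho^{1-d}$ of them. With $m$ active sites and $s\ge\rho$, the volume in \eqref{layer} is at most
\[
C\min(s,ms^d)\le Cs(ms^{d-1})^\vartheta=Cm^\vartheta s^{4/3}.
\]
By Proposition \ref{run}(i), the uncut run has on average at most $CT\rho^{-1}(m\rho^{d-1})^\vartheta$ fixes. For $C_2$ large it is cut off with probability at most $1/8$.

\emph{The cost of a stage.} For an active site $z$, let $f=\rho^{-d}\mathbb I_{\B(z,\rho)}$, so that $\pi(f)\ge c$. By Proposition \ref{run}(ii) and Chebyshev's inequality, the uncut run has $\hat\pi(f)=0$ with probability at most $1/8$, if $C_1$ is large. So a descent is launched for $z$ with probability at least $3/4$. By Lemma \ref{descent}, $z$ ceases to be active with probability at least $1/3$. The number $m_j$ of active sites after $j$ rounds therefore satisfies
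\begin{equation}\label{decay}
\E(m_j\rho^{d-1})\le C(2/3)^j.
\end{equation}
A round with $m$ active sites uses at most $C\rho^{1-d}(m\rho^{d-1})^\vartheta\log n$ fixes. This includes the at most $2Jm$ fixes of its descents, because $m\rho^{d-1}\le C$. Since $3\vartheta\le1$, Jensen's inequality bounds the $L^3$ norm of $(m_j\rho^{d-1})^\vartheta$ by $C(2/3)^{j\vartheta}$. Summing over $j$, the number of fixes in stage $k$ has $L^3$ norm at most
\begin{equation}\label{stagecost}
C\rho^{1-d}\log n\le Cn(\eps_*/\eps_k)^{(d-1)/2}.
\end{equation}

\emph{The result of a stage.} A stage has at most $Cn\log n$ descents. By \eqref{decay} and Lemma \ref{descent}, with probability at least $1-n^{-8}$ every site has a successful descent that contains a fix of depth at most $\eps/4$. Each point of $\partial D$ is within $\eps+\rho$ of a site, and hence within $u=(M^3+3)\rho$ of such a fix. Choose $c_1$ so that $2u^2/r\le\eps/4$. By Lemma \ref{geom}, the new hull is $\eps/2$-accurate. In this case we call the stage correct.

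\emph{Conclusion.} There are $O(\log^3n)$ rounds, each of length $O(n^{(d-2)/(d-1)}\log n)$, so time $n$ is not reached. Consider first the procedure with no limit on the number of fixes. The pilot and all stages are correct with probability at least $1-n^{-7}$. By \eqref{stagecost}, summed over the stages up to $k$, and Markov's inequality, the probability that they are all correct and the $n$th fix falls in stage $k$ is at most
\[
C(\eps_*/\eps_k)^{3(d-1)/2}\le C(\eps_*/\eps_k)^{3/2}.
\]
On that event the hull of the first $n$ fixes is $\eps_k$-accurate, since adding fixes can only enlarge it within $S$. The risk is thus at most
\[
\eps_*+C\sum_{k:\,\eps_k>\eps_*}\eps_k(\eps_*/\eps_k)^{3/2}+2Rn^{-7}\le C\eps_*.
\]
The same computation bounds $\E|\hat S\triangle S|$. \qed

\medskip\noindent\textit{Proof of the upper bounds in Theorems \ref{tlevel} and \ref{tcontent}.}
In the case of Theorem \ref{tcontent}, write $\lambda=l_\tau$. Extend $g$ by zero outside $S$, and let $[u]_b$ be the point of $[\lambda-b,\lambda+b]$ nearest to $u$. Put
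\[
h=C_4(\log n/n)^{1/(2\beta+d-1)},\qquad a=h^\beta.
\]
The constant $C_4\ge1$ is chosen in Step 3, and the other constants do not depend on it.

By H1--H3, around each point of $\{g=\lambda\}$ there is a ball of fixed radius on which one directional derivative of $g$ lies between $\eta/2$ and $C$. Hence, for small $s$,
\begin{equation}\label{margin}
|\{\lambda<g\le\lambda+s\}|\asymp s,\qquad|\{\lambda-s<g\le\lambda\}|\asymp s.
\end{equation}

\emph{Step 1: the pilot.} Take $Y_i=X_i$ for $1\le i\le n_0=\lfloor n/2\rfloor$. For bounded $f$ and any $q>0$, with probability at least $1-n^{-q}$,
\begin{equation}\label{bern}
\Big|\frac1{n_0}\sum_if(Y_i)-\pi(f)\Big|\le C_q\Big(\|f\|_2\sqrt{\frac{\log n}n}+\|f\|_\infty\frac{\log n}n\Big).
\end{equation}
Indeed, $F=\sum_{k\ge0}(P_kf-\pi(f))$ satisfies $|F-f|\le C\|f\|_1$ by \eqref{mix}. The centred sum differs by at most $C\|f\|_\infty$ from the martingale $\sum_i(F(X_i)-P_1F(X_{i-1}))$. The increments of this martingale are bounded by $C\|f\|_\infty$ and have conditional variance at most $C\|f\|_2^2$. So \eqref{bern} follows from Bernstein's inequality for martingales (Freedman, 1975).

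Let $\tilde g$ be the histogram of the $Y_i$ on cubes of side $h$. Its stochastic error is at most $C\sqrt{\log n/(nh^d)}\le Ch$. On cubes contained in $D$ its bias is at most $Ch$, and on the other cubes $g\le\lambda-\eta$. So, with probability at least $1-n^{-2}$,
\begin{equation}\label{clip0}
\big|[\tilde g]_{\eta/2}-[g]_{\eta/2}\big|\le Ch\quad\text{on }\R^d.
\end{equation}
For a function $f$, let $Q(f)$ be the $\lceil\tau n_0\rceil$th smallest of the values $f(Y_i)$. In the case of Theorem \ref{tcontent}, apply \eqref{bern} to the indicators of $\{g\le\lambda\pm C\sqrt{\log n/n}\}$ and use \eqref{margin}. With probability at least $1-n^{-2}$,
\begin{equation}\label{quant}
|Q(g)-\lambda|\le C\sqrt{\log n/n}\le a.
\end{equation}
From now on we work on these events.

\emph{Step 2: the tube.} Put $\tilde\lambda=\lambda$ if the level is known, and $\tilde\lambda=Q(\tilde g)$ otherwise. The map $Q$ commutes with $[\cdot]_b$ and is $1$-Lipschitz for the supremum norm. So $|\tilde\lambda-\lambda|\le Ch$ by \eqref{clip0} and \eqref{quant}.

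Let $A$ be the union of the closed cubes on which $|\tilde g-\tilde\lambda|\le C_5h$, with $C_5$ large. On $A$ we have $|g-\lambda|\le Ch$, and hence $\delta>\eta$. Outside $A$ we have $|g-\lambda|>h$, and $g-\lambda$ has the sign of $\tilde g-\tilde\lambda$. By \eqref{margin}, $|\{x\in D:d(x,A)\le s\}|\le Cs$ for $s\ge h$. By \eqref{layer}, an $(A,h',T)$-run with $h'\ge h$ has on average at most $CT/h'$ fixes.

\emph{Step 3: estimation in the tube.} Let $K$ be a Lipschitz kernel of order $\lceil\beta\rceil$ supported in the unit ball, and $K_h=h^{-d}K(\cdot/h)$. Put $h_k=2^kh$ for $0\le k\le k_*$, where $\eta/8<h_{k_*}\le\eta/4$. For $x\in A$ define
\[
f_{k,x}=(K_{h_k}-K_{h_{k+1}})(x-\cdot)\quad(k<k_*),\qquad f_{k_*,x}=K_{h_{k_*}}(x-\cdot).
\]
Then $\sum_k\pi(f_{k,x})=K_h*g(x)=g(x)+O(a)$, and $\int_Df_{k,x}=0$ for $k<k_*$.

A \emph{batch} consists of one $(A,h_k,T_k)$-run for each $k$, with $T_k=a^{-2}h^{2-d}2^{k/2}$. It returns $\check g(x)=\sum_k\hat\pi_k(f_{k,x})$, where $\hat\pi_k$ comes from the $k$th run. By Proposition \ref{run}(ii),
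\[
\big(\E(\check g(x)-g(x))^2\big)^{1/2}\le Ca+C\sum_k\big(h_k^{2-d}/T_k\big)^{1/2}\le Ca.
\]
Both the duration of a batch and its expected number of fixes are at most $C\sum_kT_k/h_k\le Ch^{-(2\beta+d-1)}$. Stop the batch, and return $0$, if its number of fixes reaches ten times this bound. Given the past, we then have $|\check g(x)-g(x)|\le Ca$ with probability at least $4/5$.

Make $\lceil C_6\log n\rceil$ batches. At each point of a maximal $a$-separated subset of $A$, let $\hat g$ be the median of their values. Extend $\hat g$ to $A$ by the nearest such point. By Azuma's inequality and a union bound, for $C_6$ large,
\begin{equation}\label{tube}
\sup_A|\hat g-g|\le Ca
\end{equation}
with probability at least $1-n^{-2}$. The batches use at most $CC_6C_4^{-(2\beta+d-1)}n$ fixes and units of time. Choose $C_4$ so that this is at most $n/2$.

\emph{Step 4: the set.} Outside $A$ put $\hat g=\pm\infty$, with the sign of $\tilde g-\tilde\lambda$. Then $|[\hat g]_h-[g]_h|\le Ca$ on $\R^d$. Put $\hat\lambda=\lambda$ if the level is known, and $\hat\lambda=Q(\hat g)$ otherwise. Since $a=o(h)$, the argument of Step 2 gives $|\hat\lambda-\lambda|\le Ca$. So the closure $\hat G$ of $\{\hat g>\hat\lambda\}$ satisfies
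\[
\{g>\lambda+Ca\}\subset\hat G\subset\{g\ge\lambda-Ca\}.
\]
Following the gradient of $g$ and using H3, we see that each point of the last set is within $Ca$ of the first. Hence $d_H(\hat G,G)\le Ca$. We return $\{0\}$ whenever $\hat G$ is undefined, empty or not contained in $\B(0,R)$. The exceptional events then add $O(n^{-2})$ to the risk.

For a fixed schedule, omit the batches. On $A$, let $\hat g$ be the kernel estimator computed from the pilot with bandwidth $b=(\log n/n)^{1/(2\beta+d)}$. By \eqref{bern} on a fine grid of $\{\delta\ge\eta\}$, the bound \eqref{tube} holds with $b^\beta$ in place of $a$. Since $a\le b^\beta=o(h)$, Step 4 applies unchanged. \qed

\section{Appendix B}

This appendix proves the propositions of Section \ref{setup}.

\medskip\noindent\textit{Proof of Proposition \ref{run}.}
Because of the initial wait, $X_s$ has a density bounded by $C$ for every $s\ge0$.

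(i) We have $\Delta(x)=h^{1/2}(h+d(x,A))^{3/2}\le(h+d(x,A))^2$. By \eqref{exit}, $\E_x\|X_s-x\|\le C\sqrt s$. Jensen's inequality then gives $\E_x\Delta(X_s)^{-1}\ge c/\Delta(x)$ for $s\le\Delta(x)$.

After a fix at $x$, the gap exceeds $\Delta(x)$ with probability $1/e$. So the integral of $\Delta(X_s)^{-1}$ over $[s_i,\min\{s_{i+1},s_i+\Delta(X_{s_i})\})$ has conditional mean at least $c$. For $s_i\le T$ these intervals are disjoint and lie in $[0,T+C]$. Summing over $i$ proves (i).

(ii) Let $\bar\pi(f)=T^{-1}\int_0^Tf(X_s)ds$ and $\bar f=f-\pi(f)$. Since $\|\bar f\|_{L^1(D)}\le C$, the Markov property gives
\[
\E\big(\bar\pi(f)-\pi(f)\big)^2\le\frac CT\int_0^\infty\|P_t\bar f\|_\infty\,dt.
\]
For $t\ge1$ the integrand is at most $Ce^{-ct}$. For $t\le1$ it is at most $C\min(h^{-d},t^{-d/2})$. If $\int_Df=0$, then \eqref{holder} improves the latter bound to $C+C\min(h^{-d},h^\alpha t^{-(d+\alpha)/2})$. Integrating shows that $\bar\pi(f)$ satisfies both claimed bounds.

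It remains to compare $\hat\pi(f)$ with $\bar\pi(f)$. Let $Y_s$ be the last fix strictly before $s$. Given the path $X$, the fix times form a point process with intensity $1/\Delta(Y_s)\le h^{-2}$. So $T(\hat\pi(f)-\bar\pi(f))$ is the integral of $\Delta(Y_s)f(X_s)$ against the compensated point process, and
\begin{equation}\label{ht}
\E\big(\hat\pi(f)-\bar\pi(f)\big)^2=\frac1{T^2}\int_0^T\E\big[\Delta(Y_s)f(X_s)^2\big]ds.
\end{equation}
Put $\chi_v(x)=\Delta(x)e^{-v/\Delta(x)}$. Decomposing according to the last fix,
\[
\E[\Delta(Y_s)\mid X]=\E\Big[\sum_{s_i<s}\chi_{s-s_i}(X_{s_i})\,\Big|\,X\Big]\le\chi_s(X_0)+h^{-2}\int_0^s\chi_v(X_{s-v})\,dv.
\]
If $f(y)\ne0$, then $h^2\le\Delta(x)\le Ch^2(1+\|x-y\|/h)^{3/2}$. Therefore
\[
\chi_v(x)\le\frac{C\Delta(x)^{12}}{(v+h^2)^{11}}\le Ch^2\frac{(1+\|x-y\|/h)^{18}}{(1+v/h^2)^{11}}.
\]
By \eqref{gauss} and \eqref{mix}, $\int_D\chi_v(x)p_v(x,y)dx\le Ch^2(1+v/h^2)^{-2}$. It follows that $\E[\Delta(Y_s)f(X_s)^2]\le Ch^2\|f\|_2^2\le Ch^{2-d}$. So \eqref{ht} is at most $Ch^{2-d}/T$. \qed

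\medskip\noindent\textit{Proof of Proposition \ref{info}.}
We treat both cases together. In (a), let $D'=D$ and let $\Psi$ be the identity. In (b), let $g=\mathbb I_D$ and $g'=\mathbb I_{D'}$, without normalization. Put $w=g'-g$. The kernels $k_t(x,y)=p_t(x,y)/g(y)$ and $k'_t(x,y)=p'_t(x,y)/g'(y)$ are symmetric.

\emph{Step 1: kernel bounds.} Let $q_t$ be the transition density in the unit ball with zero drift. For $t\le2$,
\[
\phi_t(y-x)\le q_t(x,y)\le C\phi_{5t/4}(y-x).
\]
The upper bound is Theorem 3.2.9 of Davies (1989). The lower bound follows from the maximum principle, since on a convex boundary the free Gaussian kernel has a nonpositive outer normal derivative.

In case (a), put $V=\frac12\log g$. By Girsanov's theorem and It\^o's formula, the law of the path has density
\[
\exp\Big\{V(X_t)-V(x)-\frac12\int_0^t\big(\operatorname{div}\nabla V+\|\nabla V\|^2\big)(X_s)ds\Big\}
\]
with respect to the driftless law. This lies between $c$ and $C$ for $t\le2$. So $k_t\asymp q_t$, and likewise $k'_t\asymp q_t$.

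In both cases $v=k_\cdot(x,\cdot)$ solves $g\,\partial_sv=\frac12\operatorname{div}(g\nabla v)$ with Neumann condition. We use the standard local estimate for such solutions, valid up to a $C^2$ boundary (Lieberman, 1996): for $b\le1$, the quantity $b\|\nabla v\|+b^2|\partial_sv|$ at $(s,z)$ is at most $C\sup|v|$, the supremum being over $[s-b^2,s]\times(\B(z,b)\cap D)$. For the time derivative this uses that $\partial_sv$ solves the same problem. Taking $b=\sqrt s/2$ gives
\begin{equation}\label{der}
k_s(x,z)+\sqrt s\,\|\nabla_zk_s(x,z)\|+s|\partial_sk_s(x,z)|\le C\phi_{\kappa_0s}(z-x)\qquad(s\le2).
\end{equation}
Here $\kappa_0=3/2$ in (a), and $\kappa_0$ is some constant in (b). Applying the local estimate to $k_s$ minus its constant limit, and using \eqref{mix}, we also get
\begin{equation}\label{derlong}
k_s\le C,\qquad\|\nabla_zk_s\|+|\partial_sk_s|\le Ce^{-cs}\qquad(s\ge1).
\end{equation}
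The same bounds hold for $k'$. We take $\kappa\ge2\kappa_0$ in the definition of $\nu_t$.

\emph{Step 2: a perturbation identity.} Fix $x,y\in\overline D$. On $D'$ define $v_s(z)=k_s(x,\Psi z)$ and $u_s(z)=k'_{t-s}(z,y)$. Both belong to $H^1(D')$ for $0<s<t$. With a dot denoting $\partial_s$, the weak forms of the two equations give
\[
\int g\,\dot vu=-\frac12\int g\langle\nabla v,\nabla u\rangle,\qquad\int g'v\dot u=\frac12\int g'\langle\nabla v,\nabla u\rangle.
\]
Consequently
\begin{align*}
\frac d{ds}\int gvu&=\frac12\int w\langle\nabla v,\nabla u\rangle-\int wv\dot u,\\
\frac d{ds}\int g'vu&=\frac12\int w\langle\nabla v,\nabla u\rangle+\int w\dot vu.
\end{align*}
As $s\to0$, $\int gvu\to k'_t(x,y)$. As $s\to t$, $\int g'vu\to k_t(x,y)$. Integrate the first identity over $(0,t/2)$ and the second over $(t/2,t)$. This yields
\begin{multline}\label{ident}
(k_t-k'_t)(x,y)=\int w\Big\{v_{t/2}u_{t/2}+\frac12\int_0^t\langle\nabla v_s,\nabla u_s\rangle ds\\
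-\int_0^{t/2}v_s\dot u_s\,ds+\int_{t/2}^t\dot v_su_s\,ds\Big\}dz.
\end{multline}
No derivative of $w$ appears. For $t\le2$, \eqref{der} gives
\begin{equation}\label{short}
|k_t-k'_t|(x,y)\le C\iint|w(z)|\,\phi_{\kappa_0s}(\Psi z-x)\,\phi_{\kappa_0(t-s)}(y-z)\,dz\,\omega_t(ds).
\end{equation}
For $t>2$, split the time integrals in \eqref{ident} at $1$ and $t-1$, and use \eqref{derlong} as well. With $H=\int_0^1s^{-1/2}\phi_{\kappa_0s}\,ds$ we get
\begin{equation}\label{long}
|k_t-k'_t|(x,y)\le C\int|w(z)|\big(H(\Psi z-x)+H(y-z)\big)dz.
\end{equation}
Note that $\int H=2$, that $H\le C\nu_2$, and that $H\ge c$ on $\B(0,2R)$.

\emph{Step 3: case (a).} We have $I_t(x)\le\int(p_t-p'_t)^2/p'_t\,dy$ and $|p_t-p'_t|\le|w(y)|k_t+C|k_t-k'_t|$. For $t>2$, $p'_t\ge c$, and the claim follows from \eqref{long} and the Cauchy--Schwarz inequality.

For $t\le2$, $p'_t\ge c\phi_t(y-x)$, and $\phi_{3t/2}^2/\phi_t=C\phi_{3t}$. So the term $|w(y)|k_t$ contributes at most $C\int w(y)^2\phi_{3t}(y-x)dy$, and $\phi_{3t}\le C\nu_t$ if $\kappa\ge6$. For the other term, write
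\[
\phi_{bs}(z-x)\phi_{b(t-s)}(y-z)=\phi_{bt}(y-x)\,\zeta^b_s(z),
\]
where $\zeta^b_s$ is the Gaussian density with mean $x+s(y-x)/t$ and variance $bs(t-s)/t$. Clearly $\zeta_s^{3/2}\le2^{d/2}\zeta_s^3$. By \eqref{short} and Jensen's inequality,
\begin{align*}
\frac{(k_t-k'_t)^2(x,y)}{p'_t(x,y)}&\le C\phi_{3t}(y-x)\iint w(z)^2\zeta_s^3(z)\,dz\,\omega_t(ds)\\
&=C\iint w(z)^2\phi_{3s}(z-x)\phi_{3(t-s)}(y-z)\,dz\,\omega_t(ds).
\end{align*}
Integrating in $y$ proves (a).

\emph{Step 4: case (b).} Since $u\log u\le(u-1)(1+\log u)$ for $u\ge1$, \eqref{gauss} and \eqref{mix} give
\begin{equation}\label{kltv}
I_t(x)\le C\int_D(p_t-p'_t)_+(x,y)\big(1+\|y-x\|^2/t\big)dy.
\end{equation}
For $\eps^2\le t\le2$, insert \eqref{short} and use
\[
1+\|y-x\|^2/t\le C\big(1+\|\Psi z-x\|^2/s\big)\big(1+\|y-z\|^2/(t-s)\big).
\]
These factors are absorbed by doubling the variances. Integration in $y$ leaves $C\int_W\nu_t(\Psi z-x)dz$. For $t>2$, \eqref{long} gives the same bound. The change of variables $z\mapsto\Psi z$ proves the first inequality.

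For the second, drive both processes by the same Brownian motion. They coincide until they hit $\overline W$. So $(p_t-p'_t)_+\,dy$ is dominated by the law of $X_t$ on the event that $\overline W$ is hit by time $t$. Now apply \eqref{kltv}, the Cauchy--Schwarz inequality and \eqref{exit}. \qed

\section{Appendix C}

This appendix proves the lower bounds. Fix a schedule and an estimator. We use stationary models indexed by $\theta\in\{0,1\}^N$, and write $\Prob_\theta$ for the law of $U$ and the fixes. An \emph{edge} is a pair $(\theta,\theta+e_j)$ with $\theta_j=0$, and $I_t^{\theta,j}(x)$ is the corresponding divergence in Proposition \ref{info}.

The first fix has the stationary law $\pi_\theta$. Given $U$ and the earlier fixes, each later one has density $p_{t_{i+1}-t_i}(X_{t_i},\cdot)$. By the chain rule,
\begin{equation}\label{chain}
\KL(\Prob_\theta,\Prob_{\theta+e_j})=\KL(\pi_\theta,\pi_{\theta+e_j})+\sum_{i=1}^{n-1}\E_\theta I^{\theta,j}_{t_{i+1}-t_i}(X_{t_i}).
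\end{equation}
Suppose that the targets of distinct models are at distance at least $s$, and that every estimator $\hat\theta$ errs with probability at least $1/4$ for some $\theta$. Choosing the target nearest to the set estimator then shows that the maximal risk is at least $s/8$.

\begin{lemma}\label{cube}
Let $N>64$. If the average of $\KL(\Prob_\theta,\Prob_{\theta+e_j})$ over the edges is at most $\frac14\log N$, then $\max_\theta\Prob_\theta(\hat\theta\ne\theta)\ge1/2$ for every $\hat\theta$.
\end{lemma}

\begin{proof}
Suppose not. Data processing for the event $\{\hat\theta=\theta\}$ gives, on each edge,
\[
\Prob_{\theta+e_j}(\hat\theta=\theta)\ge\tfrac14\exp\{-2\KL(\Prob_\theta,\Prob_{\theta+e_j})\}.
\]
Sum over the $N2^{N-1}$ edges. The left sides add up to at most $2^N$. By Jensen's inequality, the right sides add up to at least $2^N\sqrt N/8$. Hence $N\le64$.
\end{proof}

\noindent\textit{Proof of the lower bounds in Theorem \ref{thome}.}
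Let $\rho$ be small and $\eps=c_0\rho^2$. Choose $10\rho$-separated points $z_1,\dots,z_N$ on the unit sphere, with $N\asymp\rho^{1-d}$. Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Take $\mu=0$ and
\[
D_\theta=\Big\{su:\ \|u\|=1,\ 0\le s<1+\eps\sum_j\theta_j\psi\big((u-z_j)/\rho\big)\Big\}.
\]
For $c_0$ small these domains are convex with principal curvatures close to $1$, so they belong to the class. Distinct ones are at Hausdorff distance $\eps$.

On an edge, Proposition \ref{info}(b) applies with $\Psi z=z/\|z\|^2$ on $W_j=D_{\theta+e_j}\setminus D_\theta$. Both $W_j$ and $\Psi(W_j)$ lie in
\[
V_j=\{z\in\B(z_j,2\rho):\ 1-\eps\le\|z\|\le1+\eps\}.
\]
Also $\KL(\pi_\theta,\pi_{\theta+e_j})\le C|W_j|$, and $|W_j|\asymp|V_j|\asymp\eps\rho^{d-1}$.

\emph{Fixed schedules.} Given $U$, each fix is uniform on $D_\theta$. For every $t$ we have $\int I_t^{\theta,j}(x)dx\le C\eps\rho^{d-1}$. This follows from the first bound of Proposition \ref{info}(b) if $t\ge\eps^2$, and from the second otherwise. So \eqref{chain} is at most $Cn\rho^{d+1}$. Take $\rho=c(\log n/n)^{1/(d+1)}$ with $c$ small, and apply Lemma \ref{cube}.

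\emph{Sequential schedules.} Take $\rho=c_*(\log n/n)^{1/(d-1)}$. Say that a fix is \emph{near $j$} if it is within $\rho^{4/3}$ of $V_j$. Let $\iota_j$ be the index of the first fix near $j$, with $\iota_j=\infty$ if there is none. We show that few bumps are approached, and that little is learned about the others.

\emph{Step 1: few bumps are approached.} We claim that
\begin{equation}\label{count}
\E_\theta\#\{j:\iota_j\le n\}\le Cn/\log n,
\end{equation}
with $C$ independent of $c_*$. By \eqref{gauss} and \eqref{mix},
\[
\Prob_x(\delta(X_t)\le u)\le\frac{Cu}{\max\{\delta(x),\sqrt{t\wedge1}\}}.
\]
Indeed, the bound $Cu/\sqrt{t\wedge1}$ always holds. For $t\le1$ and $u\le\delta(x)/2$ it improves to $Cut^{-1/2}e^{-c\delta(x)^2/t}\le Cu/\delta(x)$. Integrating, we find that $F=\delta^{-1/2}$ satisfies, for some $C_7>1$ and all $t>0$,
\begin{equation}\label{lyap}
P_tF(x)\le C_7\min\{F(x),(t\wedge1)^{-1/4}\}.
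\end{equation}

Let $J$ now be the largest integer with $C_7^J\le\rho^{-1/48}$, so that $J\asymp\log n$. Call an index $i$ \emph{bad} if fix $i$ is near some $j$ and one of the next $J$ fixes is near some $j'\ne j$. Between these two fixes the process moves by at least $4\rho$. There are two ways in which this can happen.

First, all gaps between them may be at most $\rho^{9/4}$. By \eqref{exit}, this has probability at most $C\exp(-c\rho^{-1/4}/J)$.

Second, there may be indices $i\le l<l'\le i+J$ such that $t_{l+1}-t_l>\rho^{9/4}$ and fix $l'$ is near some $j'$. Then $\delta(X_{t_{l'}})\le2\rho^{4/3}$, so $F(X_{t_{l'}})\ge c\rho^{-2/3}$. Use the second bound in \eqref{lyap} for the long gap and the first for the following gaps. This gives
\[
\E_\theta\big[F(X_{t_{l'}});\ t_{l+1}-t_l>\rho^{9/4}\big]\le C_7^J\rho^{-9/16}\le\rho^{-7/12}.
\]
By Markov's inequality, the second possibility has probability at most $CJ^2\rho^{1/12}$.

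So each index is bad with probability at most $\rho^{1/13}$. Arrange the finite $\iota_j$ in increasing order. If two consecutive ones differ by at most $J$, the smaller is bad. Their expected number is therefore at most $1+n/J+n\rho^{1/13}$, which proves \eqref{count}.

\emph{Step 2: little is learned before a bump is approached.} Let $\mathbb Q^j_\theta$ be the law of $U$ and the fixes up to index $\iota_j\wedge n$. Formula \eqref{chain} holds for $\mathbb Q^j$, with the $i$th term restricted to $\{i<\iota_j\}$.

On that event, a gap $t<\rho^3$ contributes at most $C\exp(-c\rho^{-1/3})$, by the second bound of Proposition \ref{info}(b). For $t\ge\rho^3$ we use the first bound. The $V_j$ are disjoint subsets of a spherical shell of thickness $2\eps$. Any translate of $\phi_{\kappa s}$ gives this shell mass at most $C\min(1,\eps/\sqrt s)$. Hence, for every $x$,
\[
\sum_{j:\,\theta_j=0}I_t^{\theta,j}(x)\le C\int\Big(\frac\eps{\sqrt s}\Big)^{1/2}\omega_{t\wedge2}(ds)\le C\Big(\frac\eps{\sqrt{t\wedge2}}\Big)^{1/2}\le C\rho^{1/4}.
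\]
It follows that $\sum_{j:\theta_j=0}\KL(\mathbb Q_\theta^j,\mathbb Q^j_{\theta+e_j})\le Cn\rho^{1/4}$.

\emph{Step 3: conclusion.} On $\{\iota_j>n\}$ the stopped data are the full data. So the total variation distance satisfies
\[
\mathrm{TV}(\Prob_\theta,\Prob_{\theta+e_j})\le\mathrm{TV}(\mathbb Q^j_\theta,\mathbb Q^j_{\theta+e_j})+\Prob_\theta(\iota_j\le n).
\]
By the inequalities of Pinsker and Cauchy--Schwarz, and by \eqref{count},
\[
\sum_{j:\,\theta_j=0}\mathrm{TV}(\Prob_\theta,\Prob_{\theta+e_j})\le C\sqrt{Nn\rho^{1/4}}+Cn/\log n.
\]
Since $N\ge c\,c_*^{1-d}n/\log n$, the first term is $o(N)$, and the whole is at most $N/4$ for $c_*$ small. Assouad's argument (see Tsybakov, 2009, Chapter 2) now gives
\[
2^{-N}\sum_\theta\E_\theta\#\{j:\hat\theta_j\ne\theta_j\}\ge2^{-N}\sum_{\rm edges}\big(1-\mathrm{TV}(\Prob_\theta,\Prob_{\theta+e_j})\big)\ge N/4.
\]
So $\hat\theta$ errs with probability at least $1/4$ for some $\theta$. The risk is at least $\eps/8\asymp(\log n/n)^{2/(d-1)}$.

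For Remark \ref{rmeasure}, put $\hat\theta_j=1$ if $\hat S$ covers at least half of $W_j$. Each wrong coordinate adds at least $|W_j|/2$ to $|\hat S\triangle S|$. The risk in measure is therefore at least $cN\eps\rho^{d-1}\ge c\eps$. \qed

\medskip\noindent\textit{Proof of the lower bounds in Theorems \ref{tlevel} and \ref{tcontent}.}
In the case of Theorem \ref{tcontent}, let $\lambda$ be the level $l_\tau$ of $g_*$. Let $\psi$ now be smooth and supported in the unit ball, with $\psi(0)=1$ and $\int\psi=0$. For a constant $M_1\ge4$, choose $M_1h$-separated points $z_1,\dots,z_N$ on the sphere $\{g_*=\lambda\}$, with $N\asymp(M_1h)^{1-d}$. Put $a=c_0h^\beta$ and
\[
g_\theta=g_*+a\sum_j\theta_j\psi\big((\cdot-z_j)/h\big),\qquad\mu_\theta=\tfrac12\nabla\log g_\theta.
\]
The RBMD in the unit ball with drift $\mu_\theta$ has stationary density $g_\theta$.

Let $\lambda_\theta$ be the target level. In Theorem \ref{tlevel} it is $\lambda$. For Theorem \ref{tcontent}, note that for any $u$ the sets $\{g_\theta>u\}$ and $\{g_*>u\}$ differ, within each ball $\B(z_j,h)$, by a set of volume at most $Cah^{d-1}$. So their probabilities under $g_\theta$ and $g_*$ differ by at most $CaM_1^{1-d}$. By \eqref{margin} for $g_*$, we can fix $M_1$ so that $|\lambda_\theta-\lambda|\le a/8$. Moreover, $g_\theta-g_*$ has $\beta$-H\"older norm at most $Cc_0$ and tends to zero in $C^1$. So all these models lie in the class when $c_0$ and $h$ are small.

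Suppose that $\theta_j=1$ and $\theta'_j=0$. Let $x$ be the point on the ray through $z_j$ with $g_*(x)=\lambda-a/2$. Then $\|x-z_j\|\le Ca=o(h)$, so $g_\theta(x)=\lambda+a/2+o(a)>\lambda_\theta$. Inside $\B(z_j,2h)$, the target of $\theta'$ is contained in $\{g_*\ge\lambda-a/8\}$, which is at distance at least $ca$ from $x$. Distinct targets are thus $ca$ apart.

Apply Proposition \ref{info}(a). The bumps have disjoint supports and $\nu_t$ is a probability density. So, for all $t$ and $x$,
\[
\sum_{j:\,\theta_j=0}I_t^{\theta,j}(x)\le Ca^2,\qquad\int I_t^{\theta,j}(x)\,dx\le Ca^2h^d.
\]
Also $\KL(\pi_\theta,\pi_{\theta+e_j})\le Ca^2h^d$.

For a sequential schedule, the first bound shows that the average of \eqref{chain} over the edges is at most $Cna^2/N\le Cnh^{2\beta+d-1}$. For a fixed schedule each fix has density $g_\theta\le C$ given $U$, so the second bound shows that \eqref{chain} is at most $Cnh^{2\beta+d}$. Take $h=c(\log n/n)^{1/(2\beta+d-1)}$ in the first case and $h=c(\log n/n)^{1/(2\beta+d)}$ in the second, with $c$ small. Lemma \ref{cube} gives a risk of at least $ch^\beta$. \qed

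\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory} 54.
\item Cholaquidis, A., Fraiman, R. and Hern\'andez, M. (2021). Home range estimation under a restricted sampling scheme. arXiv:2106.02035.
\item Cholaquidis, A., Fraiman, R., Lugosi, G. and Pateiro-L\'opez, B. (2016). Set estimation from reflected Brownian motion. \emph{J. R. Stat. Soc. B} 78.
\item Cholaquidis, A., Fraiman, R., Mordecki, E. and Papalardo, C. (2021). Level sets and drift estimation for reflected Brownian motion with drift. \emph{Statist. Sinica} 31. arXiv:1611.09588.
\item Dalalyan, A. and Reiss, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137.
\item Davies, E. B. (1989). \emph{Heat Kernels and Spectral Theory}. Cambridge University Press.
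\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.
\item Gyrya, P. and Saloff-Coste, L. (2011). Neumann and Dirichlet heat kernels in inner uniform domains. \emph{Ast\'erisque} 336.
\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47.
\item Javeed, A. and Hooker, G. (2020). Timing observations of diffusions. \emph{Stat. Comput.} 30. arXiv:1709.00771.
\item Kim, A. K. H. and Zhou, H. H. (2015). Tight minimax rates for manifold estimation under Hausdorff loss. \emph{Electron. J. Stat.} 9.
\item Korostelev, A. (1999). On minimax rates of convergence in image models under sequential design. \emph{Statist. Probab. Lett.} 43.
\item Lieberman, G. M. (1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.
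\item Lierl, J. and Saloff-Coste, L. (2020). Parabolic Harnack inequality for time-dependent non-symmetric Dirichlet forms. arXiv:1205.6493.
\item Lin, T.-H., Huang, P., Chu, H.-H. and You, C.-W. (2009). Energy-efficient boundary detection for RF-based localization systems. \emph{IEEE Trans. Mobile Comput.} 8.
\item Muller, M. E. (1956). Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.} 27.
\item Rodr\'iguez-Casal, A. (2007). Set estimation under convexity type assumptions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43.
\item Saisho, Y. (1987). Stochastic differential equations for multi-dimensional domain with reflecting boundary. \emph{Probab. Theory Related Fields} 74.
\item Sommer, P., Liu, J., Zhao, K., Kusy, B., Jurdak, R., McKeown, A. and Westcott, D. (2016). Information bang for the energy buck: towards energy- and mobility-aware tracking. \emph{Proc. EWSN}.
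\item Swihart, R. K. and Slade, N. A. (1985). Testing for independence of observations in animal movements. \emph{Ecology} 66.
\item Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. \emph{Ann. Statist.} 25.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25.
\end{list}

\end{document}
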